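\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sH}{\mathscr H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Law}{Law}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large Existence of Weak Optimal Controls for Nondegenerate Conditional Mean-field FBSDEs with Regime Switching and Nonconvex Drivers}
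\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We prove that optimal controls exist, in a weak formulation, for conditional mean-field forward-backward stochastic differential equations (FBSDEs) with regime switching whose driver need not be convex in $Z$. We assume a compact control domain, continuous data with bounded drift, diffusion and terminal cost, and a scalar driver that is Lipschitz in $(y,z)$ and bounded at the origin. The diffusion matrix $\sigma$ is invertible and may be controlled. The only convexity required is a Filippov--Roxin condition in the control, taken along $z=p\sigma$. When $\sigma$ is uncontrolled, it does not restrict the dependence on $z$. When the driver is free of $(y,z)$, no convexity is needed at all; for recursive utilities, an example shows that the condition cannot be deleted. The weak formulation allows private randomization and one public draw at each regime switch. For Lipschitz data it has the same value as the strong formulation, in which the minimum may be unattained. The main tool is a purification theorem for relaxed diffusions with bounded coefficients: the occupation measure can be reproduced by a process that mixes its controls only where its noise is degenerate.

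\medskip
\noindent{\bf Key words:} Conditional mean-field FBSDE, regime switching, existence of optimal controls, relaxed control, purification, occupation measure.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49J55, 60H10, 35Q84.

\section{Introduction}

Fix a horizon $T>0$. On a filtered probability space $(\Omega,\sF,\FF,\PP)$, take an $n$-dimensional Brownian motion $W$ and a Markov chain $\alpha$ on $\mathcal I=\{1,\dots,I\}$ with generator $(\lambda_{ij})$. A control $v$ with values in a nonempty compact set $V\subset\R^d$ acts on the state equation
\begin{equation}\label{X}
dX(t)=b(t,X(t),\mu(t),v(t),\alpha(t-))\,dt+\sigma(t,X(t),\mu(t),v(t),\alpha(t-))\,dW(t),\quad X(0)=x_0\in\R^n,
\end{equation}
where $\mu(t)$ is the conditional law of $X(t)$ given the history of the regimes. Its performance is measured by
\begin{equation}\label{Y}
\left\{\begin{aligned}
-dY(t)&=f(t,X(t),\mu(t),Y(t),Z(t),v(t),\alpha(t-))\,dt-Z(t)\,dW(t)-dL(t),\\
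Y(T)&=\Phi(X(T),\mu(T),\alpha(T)).
\end{aligned}\right.
\end{equation}
Here $Y$ is scalar, $Z$ is a row vector, and $L$ is a martingale orthogonal to $W$ with $L(0)=0$. We ask whether the cost
\begin{equation}\label{J}
J=\E[Y(0)]
\end{equation}
attains its infimum. Section 2 gives the exact setting.

Equation \eqref{X} describes one member of a large population in a common switching environment, see Nguyen, Yin and Hoang \cite{NYH}. Equation \eqref{Y} is a recursive utility in the tradition of Duffie and Epstein \cite{DE}. Hao, Wen and Xiong \cite{HWX} formulated this control problem, with interaction through the conditional mean, and studied its global maximum principle. They built on Peng \cite{Peng}, Hu \cite{Hu} and Nguyen, Yin and Nguyen \cite{NYN}. (They write the backward equation without $L$. We keep it, because a payoff such as $\one_{\{\alpha(T)=1\}}$ is not a Brownian integral.) Their model has two main features: the driver depends on $Z$, and the control domain may be nonconvex. A maximum principle presupposes an optimal control, and these two features are the ones that obstruct the usual existence proofs.

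We recall what those proofs give. For expected costs, the compactness method of El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{EKNJ} and Haussmann and Lepeltier \cite{HL} yields an optimal relaxed, that is, measure-valued, control. The Filippov--Roxin convexity condition turns it into an ordinary one. For McKean--Vlasov dynamics, see Lacker \cite{Lacker} and Djete, Possama\"i and Tan \cite{DPT}. Without a mean-field term, nondegenerate noise allows one to dispense with convexity by selecting a minimizer in the Bellman equation, see Krylov \cite{KrBook}. With a mean-field term, such a selection need not reproduce the optimal law.

For FBSDEs there is a further difficulty. Along a minimizing sequence, $Z$ is only weakly compact, so one cannot pass to the limit in a nonlinear function of $Z$. Bahlali, Gherbal and Mezerdi \cite{BGM} treat drivers that do not depend on $z$. Buckdahn, Labed, Rainer and Tamer \cite{BLRT} allow this dependence, and degenerate noise, under convexity assumptions on the coefficients of both equations. Their problem has no mean-field term, and their proof uses the Bellman equation. For mean-field problems, the recent solvability results of Huang \cite{Huang} and Delarue and Lavigne \cite{DL} rest on a convex, or convex-concave, structure. We know of no general existence theorem for mean-field FBSDEs with a driver that is nonconvex in $z$.

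Our results hold for bounded continuous data, a Lipschitz driver and an invertible $\sigma$ (Assumptions 1 and 2).
\begin{enumerate}
\item[(i)] Under a Filippov--Roxin condition in the control (Assumption 3), the minimum is attained in the weak formulation by an ordinary control with an ordinary process $Z$. If $\sigma$ is uncontrolled, this covers every Lipschitz dependence of $f$ on $(y,z)$.
\item[(ii)] If $f$ does not depend on $(y,z)$, the minimum is attained for every compact $V$, without any convexity, even when $\sigma$ is controlled. This fails for recursive utilities (Example \ref{exB}).
\item[(iii)] For Lipschitz data, the weak and strong formulations have the same value. The strong one may have no minimizer (Example \ref{exC}).
\end{enumerate}

The proof does not show that a minimizing sequence converges to an ordinary system, which is false in general. As in Yong \cite{Yong}, we regard $Z$ as a control for the pair $(X,Y)$. We take a relaxed limit and decompose its occupation measure into extreme points. We then prove that an extreme point never mixes controls where its averaged diffusion matrix is nondegenerate. The pair $(X,Y)$ has exactly one more coordinate than there are Brownian motions. So, for uncontrolled $\sigma$, any mixing of $z$ makes the pair nondegenerate, and is therefore excluded.

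For ergodic control with an uncontrolled nondegenerate diffusion coefficient, extreme occupation measures are known to come from ordinary controls, see Arapostathis, Borkar and Ghosh \cite[Chapter 3]{ABG}. The hidden drift of Prokaj, R\'asonyi and Schachermayer \cite{PRS} is a related phenomenon. Our Theorem \ref{pur} allows a controlled and merely measurable diffusion matrix, which may be degenerate for every single control value. The blow-up argument in its proof is a parabolic form of Allard's strong constancy lemma \cite{Allard}, as used by De Philippis and Rindler \cite{DPR}. The linear programming description of diffusions follows Kurtz and Stockbridge \cite{KS} and Figalli \cite{Figalli}. Rescaling time to absorb unbounded controls is a device from singular control, see Kushner and Martins \cite{KM}.

Section 2 states the main result. Section 3 proves the purification theorem. Section 4 constructs relaxed limits, and Section 5 turns them into ordinary systems. Section 6 contains examples and a problem with a state constraint, and Section 7 some closing remarks. Two auxiliary proofs are in the Appendix.

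\section{Main result}

Let $\cP_1$ be the space of probability measures on $\R^n$ with finite first moment, with the Wasserstein distance $\mathcal W_1$. Put $\lambda_i=-\lambda_{ii}$ and $\bar\lambda=\max_i\lambda_i$, and fix an initial regime $i_0$.

\begin{definition}\label{adm}
An \emph{admissible system} is a filtered probability space satisfying the usual conditions, together with the following objects.
\begin{enumerate}
\item[(i)] An $\FF$-Brownian motion $W$, and an adapted jump process $\alpha$ with $\alpha(0)=i_0$ and jump times $\tau_1<\tau_2<\cdots$. Each jump carries an $\sF_{\tau_k}$-measurable \emph{mark} $\kappa_k\in[0,1]$. The point process $(\tau_k,\alpha(\tau_k),\kappa_k)_{k\ge1}$ has $\FF$-compensator $\lambda_{\alpha(t-)j}\one_{\{j\ne\alpha(t-)\}}\,dt\,d\kappa$.
\item[(ii)] A progressively measurable $V$-valued process $v$, and a continuous adapted solution $X$ of \eqref{X} with $\mu(t)=\Law(X(t)\mid\sG_t)$. Here $\sG_t$ is generated by the chain and its marks up to time $t$.
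\end{enumerate}
\end{definition}

Thus $\alpha$ is a Markov chain, and the marks are independent uniform draws seen by the whole population. A system is \emph{unmarked} if it satisfies the same definition with the marks omitted, so that $\sG_t=\sF^\alpha_t$. It is \emph{strong} if, in addition, $\FF$ is generated by $W$ and $\alpha$, as in \cite{HWX}. We regard unmarked systems as admissible by adding independent unused marks. With one regime there are no marks.

Given $\sF_t$, the future increments of $W$ and the future of the marked chain are independent and have their usual laws. Hence $W$ is also a Brownian motion for $(\sF_t\vee\sG_T)_t$, and $\mu(t)=\Law(X(t)\mid\sG_T)$. We use this continuous version of $\mu$.

\medskip\noindent{\bf Assumption 1.}
The functions $b,\sigma$ on $[0,T]\times\R^n\times\cP_1\times V\times\mathcal I$, with values in $\R^n$ and $\R^{n\times n}$, are bounded and continuous. The matrix $\sigma$ is invertible at every point.

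\medskip\noindent{\bf Assumption 2.}
The functions $f,\Phi$ are continuous, and for some constant $K$,
\[
|\Phi|+|f(t,x,m,0,0,v,i)|\le K,\qquad
|f(t,x,m,y,z,v,i)-f(t,x,m,y',z',v,i)|\le K(|y-y'|+|z-z'|).
\]

\noindent{\bf Assumption 3.}
For every $(t,x,m,y,i)$ and every row vector $p\in\R^n$, the set
\[
\big\{\big(b(v),\ \sigma\sigma^\top(v),\ r\big):\ v\in V,\ r\ge f(y,p\sigma(v),v)\big\}
\]
is convex. The arguments $(t,x,m,i)$ have been suppressed.

\begin{remark}
(i) If $\sigma$ does not depend on $v$, Assumption 3 is the classical Filippov--Roxin condition with $(y,z)$ frozen. It holds when $V$ is convex, $b$ is affine in $v$ and $f$ is convex in $v$, whatever the dependence on $(y,z)$.

(ii) If $\sigma$ is controlled, the assumption involves $f$ along $z=p\sigma(v)$. This is the direction of the shift $p\,\delta\sigma$ in the maximum principles of \cite{Hu,HWX}. Nonconvex drivers are still allowed. For instance, take $n=1$, $V=[1,2]$, $b=0$, $\sigma=\sqrt v$ and $f=g(z)+Mv^2$, with any $g\in C_c^2(\R)$ and $M$ large.

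(iii) The mean is Lipschitz on $\cP_1$, so interaction through the conditional mean is included.
\end{remark}

Under Assumption 2, equation \eqref{Y} has a unique square-integrable solution on every admissible system, and the standard stability estimates hold, see \cite{BPTZ}. Linearization and Girsanov's theorem give the comparison principle and a bound $|Y|\le R$, where $R$ depends only on $K$ and $T$.

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold. Suppose either that Assumption 3 holds, or that $f$ does not depend on $(y,z)$.
\begin{enumerate}
\item[\rm(i)] For every sequence of admissible systems, with costs $J^j$, there is an admissible system with $J\le\liminf_jJ^j$ such that, along a subsequence,
\[
(\alpha^j,\mu^j)\longrightarrow(\alpha,\mu)\quad\text{in law on }D([0,T];\mathcal I)\times C([0,T];\cP_1).
\]
\item[\rm(ii)] The cost \eqref{J} attains its minimum over admissible systems.
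\item[\rm(iii)] If $f$ is concave in $(y,z)$, in particular if it does not depend on $(y,z)$, then an unmarked system attains this minimum.
\end{enumerate}
\end{theorem}

The next result, proved in the Appendix, identifies the minimum with the value of the strong problem.

\begin{proposition}\label{nogap}
Let Assumptions 1 and 2 hold, and let $b,\sigma,f,\Phi$ be Lipschitz in $(x,m)$, uniformly in the other variables. Then $J$ has the same infimum over strong systems as over admissible systems.
\end{proposition}

\section{Purification of relaxed diffusions}

This section is independent of the control problem. Let $E$ and $U$ be compact metric spaces. Points $e\in E$ are labels, which do not move, and points $c\in U$ are controls. The state is $\zeta=(t,\xi)\in\R^{1+N}$. Let $\theta\ge0$, $\beta\in\R^N$ and the symmetric matrix $a\ge0$ be bounded Borel functions of $(e,\zeta,c)$, and put
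\[
\cA\varphi=\theta\,\partial_t\varphi+\beta\cdot\nabla_\xi\varphi+\tfrac12\,a:D^2_\xi\varphi .
\]
For $q\in\cP(U)$, we write $\theta(q),\beta(q),a(q)$ for the averages in $c$ at the current point $(e,\zeta)$.

A \emph{flow} is a triple $(\pi^0,\nu,\pi^1)$ of finite nonnegative measures with finite second moments in $\zeta$, where $\pi^0,\pi^1$ live on $E\times\R^{1+N}$ and $\nu$ on $E\times\R^{1+N}\times U$, such that
\begin{equation}\label{flow}
\int h(e)\varphi(\zeta)\,d(\pi^1-\pi^0)=\int h(e)\,\cA\varphi\,d\nu,\qquad h\in C(E),\ \varphi\in C_c^\infty(\R^{1+N}).
\end{equation}
The identity extends to bounded Borel $h$ and to $\varphi\in C^2$ with bounded second derivatives. We shall assume that
\begin{equation}\label{move}
\text{$\nu$-a.e.,}\qquad\theta=0\ \Longrightarrow\ \beta=0\text{ and }a\ne0 .
\end{equation}
A flow that satisfies \eqref{move} and has $\pi^0=0$ is zero: test successively with $1$, $t$ and $|\xi|^2$.

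A \emph{realization} of a flow consists of an $\sF_0$-measurable label $e$, a continuous adapted process $\zeta_s$, a stopping time $\varsigma$ and a progressive $\cP(U)$-valued process $q_s$, on some filtered space. We require that
\[
\varphi(\zeta_{s\wedge\varsigma})-\int_0^{s\wedge\varsigma}\!\!\int_U\cA\varphi(e,\zeta_r,c)\,q_r(dc)\,dr
\]
be a martingale for each $\varphi\in C_c^\infty$, and that
\[
\Law(e,\zeta_0)=\pi^0,\qquad\Law(e,\zeta_\varsigma)=\pi^1,\qquad\E\int_0^\varsigma\delta_{(e,\zeta_s)}\otimes q_s\,ds=\nu .
\]

\begin{theorem}\label{pur}
Every flow that satisfies \eqref{move}, and whose $\pi^0$ is a probability, has a realization such that, almost surely and for a.e. $s<\varsigma$,
\begin{equation}\label{alt}
q_s\text{ is a Dirac mass}\qquad\text{or}\qquad\theta(q_s)\det a(q_s)=0 .
\end{equation}
\end{theorem}

We make two reductions for the rest of the section. First, adjoin the value of $(\theta,\beta,a)$ to the control, and push $\nu$ forward onto the graph of the coefficients. A realization of the new flow stays on this graph, so it realizes the old flow. We may thus assume that \emph{the coefficients are continuous functions of $c$ alone}. Second, a Borel injection allows us to take $E=[0,1]$.

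Without \eqref{alt}, the statement is a superposition principle of a known type \cite{KS,Figalli}. The Appendix proves the form that we need.

\begin{lemma}\label{sup}
Every flow that satisfies \eqref{move}, and whose $\pi^0$ is a probability, has a realization.
\end{lemma}

We also use two classical facts.

\smallskip\noindent{\bf(K)} (Krylov \cite{Kr86}.) Let $\xi_s$ be an $N$-dimensional It\^o process with bounded drift and bounded diffusion matrix $a_s$. Let $t_s=t_0+\int_0^s\theta_r\,dr$, with $\theta\ge0$ bounded and progressive. For every Lebesgue-null Borel set $O\subset\R^{1+N}$, we have $\int(\theta_s\det a_s)^{1/(N+1)}\one_O(t_s,\xi_s)\,ds=0$ a.s.

\smallskip\noindent{\bf(CZ)} (Fabes and Rivi\`ere \cite{FR}.) Let $\Gamma$ be the fundamental solution of $\mathcal H=\theta_0\partial_t-\frac12a_0:D_\xi^2$, with constants $\theta_0>0$ and $a_0>0$. Convolution with $\partial_t\Gamma$ and with $D^2_\xi\Gamma$ is bounded on $L^2$ and of weak type $(1,1)$.

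\smallskip
Write $Q_\delta=\{|t|<\delta^2,\ |\xi|<\delta\}$.

\begin{lemma}\label{const}
Let $|w_j|\le1$ and $w_j\to0$ weakly$^*$ in $L^\infty(Q_1)$. Suppose that
\begin{equation}\label{heat}
\mathcal Hw_j=\partial_tF^1_j+D_\xi^2:F^2_j+\dv_\xi F^3_j+F^4_j\quad\text{in }Q_1,
\end{equation}
where each $F^l_j$ belongs to $L^2(Q_1)$ and tends to $0$ in $L^1(Q_1)$. Then $w_j\to0$ in measure on $Q_{1/2}$.
\end{lemma}

\begin{proof}
Take $\omega\in C_c^\infty(Q_1)$ equal to $1$ on $Q_{1/2}$. Then
\[
\mathcal H(\omega w_j)=\omega\mathcal Hw_j+w_j\big(\theta_0\partial_t\omega+\tfrac12a_0:D^2_\xi\omega\big)-\dv_\xi(w_j\,a_0\nabla_\xi\omega).
\]
By Leibniz's rule, $\omega\mathcal Hw_j$ has the form \eqref{heat}, with compactly supported terms that tend to $0$ in $L^1$. Convolve with $\Gamma$ to recover $\omega w_j$. By (CZ), the contributions of $F^1_j$ and $F^2_j$ tend to $0$ in measure. Since $\Gamma$ and $\nabla_\xi\Gamma$ are locally integrable, those of $F^3_j$ and $F^4_j$ tend to $0$ in $L^1_{\rm loc}$. The last two terms contribute integrals of $w_j$ against integrable kernels, and these tend to $0$ pointwise.
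\end{proof}

Call a nonzero flow \emph{minimal} if every flow that it dominates is a multiple of it. The next result is the core of the paper.

\begin{proposition}\label{key}
Let $(\pi^0,\nu,\pi^1)$ be a minimal flow that satisfies \eqref{move}. Write $\nu=\bar\nu(de,d\zeta)\,q(dc\mid e,\zeta)$. Then, $\bar\nu$-a.e., $q$ is a Dirac mass or $\theta(q)\det a(q)=0$.
\end{proposition}

\begin{proof}
The restriction of a flow to a Borel set of labels is a flow. By minimality the label is constant, and we drop it. Also $\pi^0\ne0$, so we normalize it to a probability.

Suppose that the conclusion fails. Then there is a set $O$ in a countable base of $U$ for which
\[
G=\{\zeta:\ 0<q(O\mid\zeta)<1,\ \ \theta(q)\det a(q)>0\}
\]
has $\bar\nu(G)>0$. The triple $(\pi^0,\bar\nu,\pi^1)$ is a flow for the averaged, uncontrolled coefficients, and it satisfies \eqref{move}. Lemma \ref{sup} and (K) show that $\bar\nu$ is absolutely continuous on $G$. After removing a $\bar\nu$-null set, it is equivalent to Lebesgue measure on $G$. Put
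\[
\psi(\zeta,c)=\one_O(c)-q(O\mid\zeta),\qquad\chi(r)=r(1-r).
\]
Then $|\psi|\le1$ and $\int\psi\,dq=0$. For $r\in[0,1]$ we have $|\chi'(r)|\le1$ and $0\le r+\chi(r)\psi\le1$. We shall look for a sub-population that makes up a fraction $r(\zeta)$ of the whole and favours the controls in $O$.

\smallskip\noindent\emph{Step 1. A regularized equation for $r$.}
In Steps 1 and 2, derivatives are taken in all $1+N$ variables. Let $\phi_k$ be an even mollifier supported in the ball of radius $1/k$. Integrating out $c$, set
\[
A_k=\tfrac12\big(\operatorname{diag}(0,a)\,\nu\big)*\phi_k,\qquad B_k=\big((\theta,\beta)\,\nu\big)*\phi_k,\qquad H_k=\dv A_k-B_k,\qquad\pi^l_k=\pi^l*\phi_k .
\]
Define $A'_k,B'_k,H'_k$ in the same way from $\psi\nu$. These functions are smooth, and $-A_k\le A'_k\le A_k$. By \eqref{flow}, $\dv H_k=\pi^1_k-\pi^0_k$.

For $\eta>0$ and $r\in[0,1]$, let $M(r)=A_k+\chi'(r)A'_k+\eta\,\mathrm{Id}\ge\eta\,\mathrm{Id}$. Let $D_k$ be the ball of radius $k$. Given $r\in L^2(D_k)$ with $0\le r\le1$, the Lax--Milgram lemma provides a unique $\tilde r\in H^1_0(D_k)$ with
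\begin{equation}\label{nl}
\dv\big(M(r)\nabla\tilde r+rH_k+\chi(r)H'_k\big)=r\pi^1_k-\tfrac12\pi^0_k .
\end{equation}
The map $r\mapsto\tilde r^+\wedge1$ is continuous in $L^2$, and its range is bounded in $H^1_0$. By Schauder's theorem it has a fixed point $r$. Test \eqref{nl} with $w=(\tilde r-1)^+$ and with $w=\tilde r^-$. On $\{w>0\}$ we have $r=1$ in the first case and $r=0$ in the second. Using $\dv H_k=\pi^1_k-\pi^0_k$, both tests give
\[
\int M(r)\nabla w\cdot\nabla w=-\tfrac12\int\pi^0_k\,w\le0 .
\]
Hence $w=0$ and $\tilde r=r$. Testing with $r$ now gives
\[
\eta\int|\nabla r|^2\le\int\Big[\tfrac{r^2}2\dv H_k+\big(\tfrac{r^2}2-\tfrac{r^3}3\big)\dv H'_k+\tfrac12\pi^0_k\,r\Big]\le C_k ,
\]
where $C_k$ does not depend on $\eta$. Choose $\eta=\eta_k$ so small that $\|\eta_k\nabla r\|_{L^2}\le1/k$. Call the solution $r_k$, and extend it by zero. For $\varphi\in C_c^\infty(D_k)$, equation \eqref{nl} reads
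\begin{equation}\label{weak}
\int\Big[\big(r_kA_k+\chi(r_k)A'_k\big):D^2\varphi+\big(r_kB_k+\chi(r_k)B'_k-\eta_k\nabla r_k\big)\cdot\nabla\varphi\Big]=\int\big(r_k\pi^1_k-\tfrac12\pi^0_k\big)\varphi .
\end{equation}

\noindent\emph{Step 2. Minimality forces $r_k$ to oscillate between $0$ and $1$ on $G$.}
Along a subsequence, $\phi_k*r_k\to\bar r$ and $\phi_k*\chi(r_k)\to\bar\chi$ weakly$^*$ in $L^\infty(\bar\nu+\pi^1+\mathrm{Leb})$. Then also $r_k\to\bar r$ and $\chi(r_k)\to\bar\chi$ weakly$^*$ in $L^\infty(\mathrm{Leb})$. In \eqref{weak}, move the mollifiers from the measures onto the other factors, and let $k\to\infty$. We find that
\[
\big(\tfrac12\pi^0,\ (\bar r+\bar\chi\psi)\,\nu,\ \bar r\,\pi^1\big)
\]
is a flow. It is dominated by the original one, so $\bar r+\bar\chi\psi=\frac12$ $\nu$-a.e. Averaging over $c$ gives $\bar r=\frac12$, and then $\bar\chi\psi=0$, $\nu$-a.e. In particular,
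\begin{equation}\label{osc}
\bar r=\tfrac12,\qquad\bar\chi=0\qquad\text{Lebesgue-a.e. on }G .
\end{equation}
Moreover,
\begin{equation}\label{small}
\int\chi(r_k)\big(|A'_k|+|B'_k|\big)\,d\zeta\le C\int\big(\phi_k*\chi(r_k)\big)\,|\psi|\,d\nu\longrightarrow0 .
\end{equation}

\noindent\emph{Step 3. Nondegeneracy forbids this oscillation.}
Apply the differentiation theorem for measures, with parabolic cylinders. Lebesgue-almost every $\zeta_0\in G$ is a density point of $G$ at which, as $\delta\to0$,
\[
\big(|\theta(q)\bar\nu-\theta_0\mathrm{Leb}|+|a(q)\bar\nu-a_0\mathrm{Leb}|\big)(\zeta_0+Q_\delta)=o(|Q_\delta|),\qquad(\bar\nu+\pi^0+\pi^1)(\zeta_0+Q_\delta)=O(|Q_\delta|),
\]
for some constants $\theta_0>0$ and $a_0>0$. Fix such a point, and let $\mathcal H$ be the associated heat operator. Freeze the coefficients of $r_k\partial_t\varphi$ and $r_kD^2_\xi\varphi$ in \eqref{weak}. By \eqref{small} and the choice of $\eta_k$, the function $r_k-\frac12$ satisfies \eqref{heat} near $\zeta_0$, with
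\[
\limsup_k\int_{\zeta_0+Q_\delta}\big(|F^1_k|+|F^2_k|\big)=o(|Q_\delta|),\qquad
\limsup_k\int_{\zeta_0+Q_\delta}\big(|F^3_k|+|F^4_k|\big)=O(|Q_\delta|).
\]
Rescale $\zeta_0+Q_\delta$ to $Q_1$. This multiplies $F^3_k$ by $\delta$ and $F^4_k$ by $\delta^2$. Take $\delta_j\to0$, then $k_j$ large enough, and let $w_j$ be the rescaling of $r_{k_j}-\frac12$. All four error terms tend to $0$ in $L^1(Q_1)$. Since $\zeta_0$ is a density point of $G$, \eqref{osc} allows us also to arrange that
\[
w_j\to0\ \text{ weakly}^*,\qquad\int_{Q_1}\big(\tfrac14-w_j^2\big)\to0 .
\]
Lemma \ref{const} gives $w_j\to0$ in measure on $Q_{1/2}$, whereas the second limit gives $|w_j|\to\frac12$ in measure. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pur}]
For a flow $\mathsf F$, let $\mathcal N(\mathsf F)$ be the sum of the integrals of $1+|\zeta|^2$ against its three measures. The flows with $\mathcal N\le1$ form a convex set, which is compact and metrizable for weak convergence. Since $\mathcal N$ is additive, its nonzero extreme points are minimal flows. By Choquet's theorem \cite{Phelps}, the given flow can be written as $\int_0^1\mathsf F^u\,du$, where $u\mapsto\mathsf F^u$ is Borel and each $\mathsf F^u$ is minimal or zero. Almost every $\mathsf F^u$ inherits \eqref{move}.

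Now $\int_0^1\delta_u\otimes\mathsf F^u\,du$ is a flow with label $(u,e)$. Realize it by Lemma \ref{sup}. Forgetting $u$ gives a realization of the original flow. Let $\bar q$ be the conditional mean of $q_s$ given $(u,e,\zeta_s)$, under the measure $\one_{\{s<\varsigma\}}ds\otimes\PP$. By Proposition \ref{key}, $\bar q$ satisfies \eqref{alt}. Where $\bar q$ is a Dirac mass, $q_s=\bar q$. The map $q\mapsto(\theta(q)\det a(q))^{1/(N+1)}$ is nonnegative and concave. So where it vanishes at $\bar q$, it vanishes at $q_s$, by Jensen's inequality.
\end{proof}

\section{Relaxed limits}

Assumptions 1 and 2 are now in force. We describe a system, between two switches, by a flow for $\xi=(x,y)$. The control is
\[
c=(v,\ell,z)\in U=V\times[-2R\bar\lambda,2R\bar\lambda]\times(\R^n\cup\{\infty\}).
\]
The variable $\ell$ compensates the jump of $Y$ at the next switch. The point $z=\infty$ accounts for the rest of $L$ and for concentrations of $Z$. Let $\theta=(1+|z|^2)^{-1}$. For $m\in C([0,T];\cP_1)$ and $i\in\mathcal I$, put
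\begin{equation}\label{gen}
\cA^{m,i}\varphi=\theta\Big\{\partial_t\varphi+b\cdot\nabla_x\varphi-(f+\ell)\,\partial_y\varphi+\tfrac12\Sigma\Sigma^\top:D^2_{(x,y)}\varphi\Big\},\qquad\Sigma=\begin{pmatrix}\sigma\\z\end{pmatrix},
\end{equation}
with the coefficients evaluated at $(m(t),i)$. At $z=\infty$, set $\theta=0$ and $\cA^{m,i}\varphi=\frac12\partial_{yy}\varphi$. For $|y|\le R$, these coefficients are bounded and continuous, and they satisfy \eqref{move}.

A \emph{stage} is a tuple $S=(\tau,i,m,\gamma,\pi^0,\nu,\pi^1)$. Here $\tau\in[0,T]$, $\gamma$ is a probability on $\R^n\times[-R,R]^2$, and $(\pi^0,\nu,\pi^1)$ is a flow for $\cA^{m,i}$ carried by $[\tau,T]\times\R^n\times[-R,R]$. We require that:
\begin{itemize}
\item $\pi^0$ is the image of $\gamma$ under $(x,y,y')\mapsto(\tau,x,y')$;
\item $\pi^1$ is carried by $\{t=T,\ y=\Phi(x,m(T),i)\}$;
\item the $(t,x)$-marginal of $\theta\nu$ is $\one_{[\tau,T]}(t)\,dt\,m(t)(dx)$.
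\end{itemize}
We write $dt\,\varrho(t)(dx,dy)$ for the $(t,x,y)$-marginal of $\theta\nu$.

A \emph{plan} is the law of a random sequence $(S_k)_{k\ge0}$ whose terms are stages or an absorbing symbol $\partial$. From now on, a subscript $k$ denotes a component of $S_k$. The stage $S_0$ is deterministic, with $\tau_0=0$, regime $i_0$, and $x=x_0$ under $\gamma_0$. With $e_k=(S_0,\dots,S_k)$, we require the following on $\{S_k\ne\partial\}$.
\begin{enumerate}
\item[(P1)] Given $e_k$, the pair $(\tau_{k+1},i_{k+1})$ has the sub-probability law $\mathrm e^{-\lambda_{i_k}(t-\tau_k)}\lambda_{i_kj}\,dt$ on $(\tau_k,T)\times\{j\ne i_k\}$. With the remaining probability, $S_{k+1}=\partial$.
\item[(P2)] If $S_{k+1}\ne\partial$, the $(x,y)$-marginal of $\gamma_{k+1}$ is $\varrho_k(\tau_{k+1})$.
\item[(P3)] For every $\varphi\in C_c(\R^{n+2})$,
\[
\E\Big[\one_{\{S_{k+1}\ne\partial\}}\int\varphi(\tau_{k+1},x,y)\,(y'-y)\,d\gamma_{k+1}\,\Big|\,e_k\Big]=\int\mathrm e^{-\lambda_{i_k}(t-\tau_k)}\,\varphi\,\ell\,\theta\,d\nu_k .
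\]
\end{enumerate}
The cost of the plan is $\int y\,d\pi^0_0$. Its pair $(\alpha(t),\mu(t))$ equals $(i_k,m_k(t))$ from $\tau_k$ until the next switch.

\begin{lemma}\label{toplan}
There is a compact set $\mathfrak K$ of stages such that every admissible system generates a plan in $\mathfrak K\cup\{\partial\}$ with the same cost and the same $(\alpha,\mu)$.
\end{lemma}

\begin{proof}
Put $\tau_0=0$, and let $\sH_k$ be generated by the first $k$ switches and their marks. Set $S_k=\partial$ if fewer than $k$ switches occur. Otherwise put $i_k=\alpha(\tau_k)$. The process
\[
D(t)=\mathrm e^{\lambda_{i_k}(t-\tau_k)^+}\one_{\{t<\tau_{k+1}\}},
\]
which equals $1$ before $\tau_k$, is a bounded $\FF$-martingale. Let $\PP_k=D(T)\PP$, and let $\E_k$ be the conditional expectation under $\PP_k$ given $\sH_k$. Under $\PP_k$, no switch follows $\tau_k$, and $W$ is a Brownian motion. Let $m_k(t)$ be the conditional law of $X(t\vee\tau_k)$ under $\E_k$. By Bayes' formula, $\mu(t)=m_k(t)$ for $\tau_k\le t<\tau_{k+1}$.

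Since $|\Delta L|=|\Delta Y|\le2R$, the $\PP$-compensator of $\Delta L(\tau_{k+1})\one_{\{t\ge\tau_{k+1}\}}$ has the form $\int_0^t\ell\,dr$, with $|\ell|\le2R\bar\lambda$. We have $d\langle L,D\rangle=-D(t-)\ell\,dt$. By Girsanov's theorem, $L'=L+\int\ell\,dt$ is a local $\PP_k$-martingale orthogonal to $W$, and
\[
dY=-(f+\ell)\,dt+Z\,dW+dL'\qquad\text{on }(\tau_k,T].
\]
It\^o's formula for the bounded process $Y^2$ shows that $\int Z\,dW+L'$ has a uniformly bounded BMO norm. Together with the boundedness of $b$ and $\sigma$, this gives
\begin{equation}\label{mom}
\E_k\Big[\sup_t|X(t)|^4+\Big(\int_{\tau_k}^T|Z|^2dt+[L']_T-[L']_{\tau_k}\Big)^2\Big]\le C .
\end{equation}

Let $\pi^0_k$ and $\pi^1_k$ be the conditional laws of $(t,X(t),Y(t))$ under $\E_k$, at $t=\tau_k$ and $t=T$. Let $\gamma_k$ be that of $(X(\tau_k),Y(\tau_k-),Y(\tau_k))$, with $Y(0-)=Y(0)$. Fix $c_\infty\in U$ with $z=\infty$, and define
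\[
\nu_k=\E_k\Big[\int_{\tau_k}^T(1+|Z|^2)\,\delta_{(t,X,Y,v,\ell,Z)}\,dt+\mathfrak l\otimes\delta_{c_\infty}\Big],
\]
where
\[
\mathfrak l=\int_{\tau_k}^T\delta_{(t,X,Y)}\,d[L']^c+\sum_{\tau_k<t\le T}|\Delta L'(t)|^2\int_0^12(1-r)\,\delta_{(t,X(t),Y(t-)+r\Delta L'(t))}\,dr .
\]
By Taylor's formula, the second-order and jump terms due to $L'$ in It\^o's formula add up to $\frac12\int\partial_{yy}\varphi\,d\mathfrak l$. Hence \eqref{flow} holds for $\cA^{m_k,i_k}$, and $S_k$ is a stage.

Property (P1) follows from the form of the compensator. Property (P2) follows from the compensation formula, since $(X(t),Y(t-))$ is predictable. By the definition of $\ell$, both sides of (P3) equal $\E[\int_{\tau_k}^{\tau_{k+1}\wedge T}\varphi(t,X,Y)\,\ell\,dt\mid e_k]$.

Finally, \eqref{mom} and \eqref{X} bound the masses and second moments of all the measures in $S_k$. They also give $\mathcal W_1(m_k(t),m_k(t'))\le C|t-t'|^{1/2}$. Let $\mathfrak K$ be the set of stages that obey these bounds, with uniform convergence for $m$ and weak convergence for the other measures. It is compact by the theorems of Prokhorov and Arzel\`a--Ascoli, because the coefficients of \eqref{gen} and $\Phi$ are continuous.
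\end{proof}

\begin{lemma}\label{compact}
Every sequence of plans generated by admissible systems has a subsequence that converges weakly to a plan in $\mathfrak K\cup\{\partial\}$. Along it, the costs converge and the pairs $(\alpha,\mu)$ converge in law.
\end{lemma}

\begin{proof}
With $\partial$ isolated, the space $(\mathfrak K\cup\{\partial\})^{\mathbb N}$ is compact, so a subsequence converges. Properties (P1) and (P3) are identities between expectations of bounded continuous functions, and they pass to the limit.

For (P2), fix $\varphi\in C_c^\infty(\R^{n+1})$. Testing \eqref{flow} with $h(t)\varphi(x,y)$ shows that $t\mapsto\int\varphi\,d\varrho(t)$, extended by zero, has essential variation at most $C_\varphi$, uniformly on $\mathfrak K$. Let $\phi_\eps$ be a mollifier on $\R$ of radius $\eps$. The function
\[
I_\eps(S,t')=\int\phi_\eps(t'-t)\,\varphi(x,y)\,\theta\,d\nu
\]
is continuous, and it differs from $\int\varphi\,d\varrho(t')$ by at most $C_\varphi\eps$ in $L^1(dt')$. Under (P1), the conditional density of $\tau_{k+1}$ is at most $\bar\lambda$. So (P2) is equivalent to the family of inequalities
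\[
\E\Big[\one_{\{S_{k+1}\ne\partial\}}\Big|\int\varphi(x,y)\,d\gamma_{k+1}-I_\eps(S_k,\tau_{k+1})\Big|\Big]\le\bar\lambda C_\varphi\eps,
\]
over all $\eps$ and $\varphi$. These pass to the limit.

The cost is a continuous function of $S_0$. In a Skorokhod representation all stages converge almost surely. The limit has finitely many stages, with distinct switching times in $(0,T)$. The paths $\mu$ are equicontinuous, so $(\alpha,\mu)$ converges.
\end{proof}

\section{Construction of an ordinary system}

\begin{proposition}\label{real}
Under Assumptions 1--3, for every plan in $\mathfrak K\cup\{\partial\}$ there is an admissible system with the same law of $(\alpha,\mu)$ and a cost no larger than that of the plan.
\end{proposition}

\begin{proof}
\emph{Step 1. Purifying one stage.}
Fix $k$ and condition on $\{S_k\ne\partial\}$. The expectation of $\delta_{e_k}\otimes(\pi^0_k,\nu_k,\pi^1_k)$ is a flow with label $e=e_k\in\mathfrak K^{k+1}$. Let $\bar\ell(e,t,x,y)$ be the conditional mean of $\ell$ given $(e,t,x,y)$ under $\theta\nu$. Replacing $\ell$ by $\bar\ell$ in \eqref{gen} does not affect \eqref{flow}. Make this replacement, and apply Theorem \ref{pur}. We obtain $\zeta_s=(\mathsf t_s,\mathsf x_s,\mathsf y_s)$, $q_s$ and $\varsigma$.

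Where $\theta(q_s)=0$, the measure $q_s$ is carried by $\{z=\infty\}$. We claim that, where $\theta(q_s)>0$, there is a row vector $p_s$ such that
\begin{equation}\label{graph}
q_s\text{ is carried by }\{z=p_s\sigma(v)\}.
\end{equation}
If $q_s$ is a Dirac mass, take $p_s=z\sigma(v)^{-1}$. Otherwise $a(q_s)$ has a null vector. The $x$-block $\int\theta\sigma\sigma^\top dq_s$ is positive definite, so this vector can be normalized to $(p_s,-1)$. Then
\[
\int_{\{z\ne\infty\}}\theta\,|p_s\sigma(v)-z|^2\,dq_s+q_s(z=\infty)=0,
\]
which proves \eqref{graph}. Put $\tilde q_s=\theta q_s/\theta(q_s)$. Then $p_s=(\int z\sigma^\top d\tilde q_s)(\int\sigma\sigma^\top d\tilde q_s)^{-1}$, so $p$ is progressive.

By \eqref{graph}, Assumption 3 and Filippov's measurable selection lemma (see \cite{HL}), there are progressive processes $v_s\in V$ and $g_s\ge0$ such that, with $z_s=p_s\sigma(v_s)$,
\begin{equation}\label{rox}
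b(v_s)=\int b\,d\tilde q_s,\qquad\sigma\sigma^\top(v_s)=\int\sigma\sigma^\top d\tilde q_s,\qquad f(\mathsf y_s,z_s,v_s)+g_s=\int f\,d\tilde q_s .
\end{equation}

\noindent\emph{Step 2. Returning to real time.}
Let $M^x$ and $M^y$ be the martingale parts of $\mathsf x$ and $\mathsf y$. We have $d\mathsf t_s=\theta(q_s)\,ds$ and $d\langle M^x\rangle=\sigma\sigma^\top(v_s)\,d\mathsf t_s$. On $\{\theta(q_s)>0\}$, \eqref{graph} gives $dM^y=p_s\,dM^x$. Define
\[
\mathsf w=\int\one_{\{\theta(q_s)>0\}}\,\sigma(v_s)^{-1}dM^x,\qquad\mathsf l=\int\one_{\{\theta(q_s)=0\}}\,dM^y .
\]
These martingales are orthogonal, $d\langle\mathsf w\rangle=\mathrm{Id}\,d\mathsf t$, and $dM^y=z\,d\mathsf w+d\mathsf l$. Also $\langle M^y\rangle_\varsigma\le\varsigma$, and $\E\varsigma$ is bounded by a constant that depends only on $\mathfrak K$.

For $t\in[\tau_k,T]$, let $s(t)=\inf\{s:\mathsf t_s>t\}\wedge\varsigma$. The processes $\mathsf x$ and $\mathsf w$ are constant on the intervals where $\mathsf t$ is constant. Evaluating $(\mathsf x,\mathsf y,\mathsf w,\mathsf l,v,z,g)$ at $s(t)$ therefore gives processes $(X,\hat Y,W,L',v,\hat Z,g)$ with the following properties. The process $W$ is a Brownian motion, and $L'$ is a square-integrable martingale orthogonal to it. The state $X$ solves \eqref{X} on $[\tau_k,T]$ with $(\mu,\alpha)=(m_k,i_k)$, and
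\begin{equation}\label{piece}
\hat Y(t)=\mathsf y_0-\int_{\tau_k}^t\big(f(\hat Y,\hat Z,v)+g+\bar\ell\,\big)\,dr+\int_{\tau_k}^t\hat Z\,dW+L'(t),\qquad\hat Y(T)=\Phi(X(T),m_k(T),i_k).
\end{equation}
The initial value $L'(\tau_k)$ has mean zero given $(e,\zeta_0)$. The occupation measure has been preserved. Hence, given $e$, the pair $(X(t),\hat Y(t))$ has law $\varrho_k(t)$ for a.e. $t$. By continuity, $X(t)$ has law $m_k(t)$ for all $t\in[\tau_k,T]$.

Call the path $(X,\hat Y,W,L',\int v,\int\hat Z,\int g)$ a \emph{piece}. Let $\mathsf R_k(e,\zeta_0)$ be its regular conditional law given $(e,\zeta_0)$.

\smallskip\noindent\emph{Step 3. Concatenation.}
Take a chain $\alpha$ and an independent i.i.d. sequence of uniform marks. By (P1), we can choose $S_{k+1}$ as a Borel function of $(e_k,\tau_{k+1},\alpha(\tau_{k+1}),\kappa_{k+1})$ so that $(S_k)$ has the law of the plan. Given the chain and the marks, draw $\zeta_0$ from $\pi^0_0$, and proceed by induction. Draw piece $k$ from $\mathsf R_k(e_k,\zeta_0)$ and follow it until $\tau_{k+1}$. If it is then at $(x,y)$, draw $y'$ from $\gamma_{k+1}(dy'\mid x,y)$, and start the next piece at $\zeta_0=(\tau_{k+1},x,y')$.

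Given $\sH_k$, piece $k$ is independent of the later switches and marks. By (P2) and induction, its starting point has conditional law $\pi^0_k$. Consequently $\Law(X(t)\mid\sG_t)=m_k(t)$ between $\tau_k$ and the next switch.

Add up the increments of $W$ and of the other cumulative processes. Let $\FF$ be the usual augmentation of the filtration generated by the marked chain and the concatenated paths. The paths up to time $t$ are drawn from kernels that depend only on $\sG_t$, so the marked chain keeps its compensator. The concatenated $W$ and $L'$ are martingales even given the chain and all the marks. We have thus built an admissible system.

It remains to compensate the jumps $y'-y$. Between $\tau_k$ and $\tau_{k+1}$, their compensator has density
\[
\sum_{j\ne i_k}\lambda_{i_kj}\,\E\Big[\int(y'-y)\,\gamma_{k+1}(dy'\mid x,y)\,\Big|\,e_k,\ \tau_{k+1}=t,\ i_{k+1}=j\Big],
\]
evaluated at $(x,y)=(X(t),\hat Y(t-))$. By (P1)--(P3), this function equals $\bar\ell(e_k,t,x,y)$ almost everywhere for $dt\,\varrho_k(t)$. So the sum of $L'$, these jumps and $-\int\bar\ell\,dt$ is a martingale orthogonal to $W$. It is square-integrable, as is $\int\hat Z\,dW$, because $\sum_k\PP(S_k\ne\partial)<\infty$.

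By \eqref{piece}, the pair $(\hat Y,\hat Z)$ solves \eqref{Y} with driver $f+g$. The comparison principle gives $J\le\E\hat Y(0)=\int y\,d\pi^0_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Choose a subsequence along which $J^j$ tends to its lower limit, and apply Lemmas \ref{toplan} and \ref{compact}. Under Assumption 3, Proposition \ref{real} completes the proof.

Suppose instead that $f$ does not depend on $(y,z)$. Then each admissible system has cost
\begin{equation}\label{add}
J=\sum_k\E\Big[\one_{\{S_k\ne\partial\}}\Big(\int\mathrm e^{-\lambda_{i_k}(t-\tau_k)}f\,\theta\,d\nu_k+\mathrm e^{-\lambda_{i_k}(T-\tau_k)}\int\Phi\,d\pi^1_k\Big)\Big].
\end{equation}
The $k$th term is continuous in the plan and bounded by $C\,\PP(S_k\ne\partial)$. So \eqref{add}, evaluated at the limit plan, equals $\lim J^j$.

Project $(\pi^0_k,\theta\nu_k,\pi^1_k)$ onto the state $(t,x)$ and the control $v$. This gives a flow with coefficients $(1,b,\sigma\sigma^\top)$, and every average of its diffusion matrix is positive definite. Theorem \ref{pur}, with label $e_k$, therefore realizes it with Dirac controls $q_s=\delta_{v_s}$. Put $W=\int\sigma^{-1}dM^x$, and concatenate as in Step 3 above, without the variable $y$. The resulting admissible system has the required $(\alpha,\mu)$. Its cost is \eqref{add} at the limit plan, because the occupation measures of $(t,X,v)$ are preserved.

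(ii) Apply (i) to a minimizing sequence. Admissible systems exist: with a constant control, the stages can be obtained from Euler approximations, by the usual compactness argument for bounded continuous coefficients, and then concatenated.

(iii) Take the optimal system constructed above, with solution $(Y,Z)$. Choose a progressive supergradient $(\rho,\vartheta)$ of $f$ at $(Y,Z)$, and let $d\mathcal E=\mathcal E(\rho\,dt+\vartheta\,dW)$, $\mathcal E(0)=1$. Enlarge $\sF_0$ by the whole sequence $\kappa$ of marks. By construction, $W$ is still a Brownian motion and $\alpha$ is still a Markov chain. Let $(\tilde Y,\tilde Z)$ solve \eqref{Y} in the enlarged filtration. It\^o's formula and concavity give
\[
\begin{aligned}
\E\tilde Y(0)&=\E\Big[\mathcal E(T)\Phi+\int_0^T\mathcal E\big(f(\tilde Y,\tilde Z)-\rho\tilde Y-\vartheta\cdot\tilde Z\big)dt\Big]\\
&\le\E\Big[\mathcal E(T)\Phi+\int_0^T\mathcal E\big(f(Y,Z)-\rho Y-\vartheta\cdot Z\big)dt\Big]=J .
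\end{aligned}
\]
For almost every value of $\kappa$, conditioning on it gives an unmarked system with cost $\E[\tilde Y(0)\mid\kappa]$. One of these systems costs at most $J$, and is therefore optimal.
\end{proof}

\section{Examples and a problem with state constraint}

In the three examples, $n=1$, $x_0=0$, and there is one regime. The first shows that the system of Theorem \ref{main}(i) cannot in general be a limit of the paths.

\begin{example}\label{exA}
Let $V=\{1,2\}$, $\sigma=v$ and $b=f=\Phi=0$. With rapidly alternating deterministic controls, $X$ can be made to converge in law to $\sqrt2\,W$. No admissible system has this path law, as its quadratic variation shows. Nevertheless, Theorem \ref{main}(i) provides a system with $v\in\{1,2\}$ and $X(t)\sim N(0,2t)$ for every $t$.
\end{example}

For the next two examples, let $\bar m$ be the mean of $m$, truncated to $[-T,T]$. Take $V\subset[-1,1]$ and
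\[
b=v,\qquad\sigma=1,\qquad\Phi=-\bar m,\qquad f=v+F(t,m,y),\qquad F\ge0 .
\]
Since $\E X(T)=\E\int_0^Tv\,dt$, taking expectations in \eqref{Y} gives
\[
J=\E\int_0^TF(t,\mu(t),Y(t))\,dt\ge0 .
\]

\begin{example}[Assumption 3 cannot be deleted]\label{exB}
Let $V=\{-1,1\}$ and $F=y^2\wedge1$. For a deterministic control, $Y(t)=-\int_0^tv\,dr+\int_t^TF(Y)\,dr$. Rapid alternation and Gronwall's lemma give $\inf J=0$. If $J=0$, then $Y$ vanishes on $[0,T)$, and so does its drift. This means $v=0$, which is impossible. Hence no admissible system is optimal, although the noise is additive and nondegenerate.
\end{example}

\begin{example}[Strong optimal controls need not exist]\label{exC}
Let $V=[-1,1]$ and $F=\big(\big||y|-(T-t)\big|+|\bar m|\big)\wedge1$. Assumptions 1--3 hold and the data are Lipschitz. Let $v$ be constant in time and equal to a symmetric $\sF_0$-measurable sign. Then $Y(t)=v(T-t)$ and $J=0$. By Proposition \ref{nogap}, the infimum over strong systems is also $0$.

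In a strong system, $Y$ is continuous and $Y(0)$ is deterministic. So $J=0$ would force $Y(t)=\pm(T-t)$ with a deterministic sign, and then $v\equiv\pm1$. This gives $\E X(t)=\pm t$, which contradicts $J=0$.
\end{example}

A constraint on the terminal state and the initial utility is considered in \cite{HWX}. In our notation it reads
\begin{equation}\label{cons}
\E\big[\Psi(X(T),\mu(T),J)\big]=0 .
\end{equation}

\begin{corollary}
Assume the hypotheses of Theorem \ref{main}, and let $\Psi$ be bounded and continuous. If $\Psi$ depends on its last argument and $f$ depends on $(y,z)$, suppose that the set in Assumption 3 is convex with ``$r=$'' in place of ``$r\ge$''. If some admissible system satisfies \eqref{cons}, then $J$ attains its minimum under \eqref{cons}.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main}(i) to a constrained minimizing sequence. The left side of \eqref{cons} equals $\E\int\Psi(x,\mu(T),J)\,\mu(T)(dx)$, which is continuous in $J$ and in the law of $\mu$. Under the stronger convexity, we can take $g=0$ in \eqref{rox}, so that $J=\lim J^j$. The same equality was proved for drivers free of $(y,z)$.
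\end{proof}

\section{Concluding remarks}

i) The invertibility of $\sigma$ and the fact that $Y$ is scalar enter through \eqref{graph}. They ensure that a single null vector of the averaged diffusion matrix determines $z$ from $v$. With several utilities, or with degenerate forward noise, Theorem \ref{pur} does not give this, and we claim no existence result. Unbounded coefficients and quadratic drivers are not covered either.

ii) The marks record a possible oscillation of a minimizing sequence as a function of the switching times. They can be removed for concave drivers, and they do not change the value for Lipschitz data. We have not determined whether they can always be removed.

iii) Examples \ref{exB} and \ref{exC} bear on the use of maximum principles such as that of \cite{HWX}. Once a recursive utility is combined with a mean-field term, nondegenerate noise does not guarantee an optimal control on a nonconvex domain. On a convex domain, it does not guarantee one in the filtration generated by the noise.

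\section{Appendix}

\subsection{Proof of Lemma \ref{sup}}

We use the reductions of Section 3, and treat the label as one more coordinate of $\zeta$, with zero drift and diffusion. Add to $U$ an isolated point $\dagger$ at which all the coefficients vanish. Let $\phi_\eps$ be the probability density proportional to $\exp(-\sqrt{1+|\zeta/\eps|^2})$. Convolving in $\zeta$, write
\[
\nu_\eps=(\nu+\eps\,\pi^1\otimes\delta_\dagger)*\phi_\eps=\rho_\eps(\zeta)\,d\zeta\,q_\eps(dc\mid\zeta),\qquad k_\eps=(\pi^1*\phi_\eps)/\rho_\eps\le1/\eps .
\]
Let $\cA_\eps$ be the average of $\cA$ under $q_\eps$. Every derivative of $\phi_\eps$ is bounded by a multiple of $\phi_\eps$. Hence $k_\eps$ and the coefficients of $\cA_\eps$ have bounded derivatives of all orders. Since the original coefficients depend on $c$ alone, \eqref{flow} gives
\[
\int(\cA_\eps-k_\eps)\varphi\,\rho_\eps\,d\zeta=-\int\varphi\,(\pi^0*\phi_\eps)\,d\zeta,\qquad\varphi\in C^2_b .
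\]

Consider the diffusion with generator $\cA_\eps$ and initial law $\pi^0*\phi_\eps$, stopped at a time $\varsigma$ of intensity $k_\eps$. Its killed semigroup $P_s$ maps $C_c^\infty$ into $C_b^2$, locally uniformly in $s$, and solves the backward equation. This holds without ellipticity, by Oleinik's estimates \cite[Section 3.2]{SV}. Taking $\varphi=P_sh$ with $0\le h\in C_c^\infty$, we get
\[
\int_0^{s_1}\!\!\int P_sh\,(\pi^0*\phi_\eps)\,d\zeta\,ds=\int(h-P_{s_1}h)\,\rho_\eps\,d\zeta\le\int h\,\rho_\eps\,d\zeta .
\]
So, with $q_s=q_\eps(\cdot\mid\zeta_s)$, the occupation measure is at most $\nu_\eps$. In particular, $\E\varsigma$ is bounded uniformly in $\eps\le1$, and $\Law(\zeta_\varsigma)\le k_\eps\rho_\eps\,d\zeta=\pi^1*\phi_\eps$.

The coefficients of $\cA_\eps$ are uniformly bounded, so the laws of $(\zeta_{\cdot\wedge\varsigma},\one_{\{s<\varsigma\}}q_s\,ds,\varsigma)$ are tight. Because the coefficients are continuous in $c$, any limit as $\eps\to0$ solves the stopped relaxed martingale problem. It has initial law $\pi^0$ and terminal law $\pi^1$. By Fatou's lemma, its occupation measure $\nu'$ satisfies $\nu'\le\nu$. Dynkin's formula shows that $(\pi^0,\nu',\pi^1)$ is a flow. Thus $(0,\nu-\nu',0)$ is a flow that satisfies \eqref{move}, and $\nu'=\nu$.\hfill$\square$

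\subsection{Proof of Proposition \ref{nogap}}

We start with a form of the stability estimate. On an admissible system, let $\xi$ and $F$ be square-integrable, with $F$ not necessarily adapted. Put $\tilde Y(t)=\E[\xi+\int_t^TF\,dr\mid\sF_t]$, and let $\tilde Z$ be the $W$-integrand of the martingale $\E[\xi+\int_0^TF\,dr\mid\sF_t]$. Then
\begin{equation}\label{stab}
\Big|J-\E\Big[\xi+\int_0^TF\,dt\Big]\Big|\le C\,\Big\|\,|\xi-\Phi|+\int_0^T|F-f(\tilde Y,\tilde Z)|\,dt\,\Big\|_{L^2}.
\end{equation}
Indeed, consider the backward equation with terminal value $\Phi$ and the fixed driver $f(\tilde Y,\tilde Z)$. Its solution differs from $(\tilde Y,\tilde Z)$ by at most a multiple of the right side. So it solves \eqref{Y} up to an error of that size.

Fix an admissible system, with solution $(Y,Z,L)$. For Lipschitz data, the cost is continuous under convergence of $v$ in measure. We may therefore assume that $v$ is a step process on a dyadic grid, deterministic on the first interval.

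\smallskip\noindent\emph{Step 1. Finitely many private draws.}
Take a finer dyadic grid $0<t_1<\dots<t_M<T$. Let $\sF^M_t$ be generated by $\sF^W_t$, $\sG_t$ and the $\sF_{t_j}$ with $t_j\le t$. The processes $v$ and $X$ are adapted to this filtration. Apply \eqref{stab} in it, with $\xi=\Phi$ and $F=f(Y,Z)$. The pair $(\tilde Y,\tilde Z)$ is then the projection of $(Y,Z)$. It converges to $(Y,Z)$ in $L^2(dt\otimes\PP)$ as the mesh tends to $0$, because step processes are dense. So the costs converge, and we may replace $\FF$ by $\FF^M$.

The solution and $v$ are adapted to a subfiltration generated by $W$, the marked chain, and one real random variable revealed at each $t_j$. Given the past, that variable is independent of the future of $W$ and of the marked chain. It can therefore be represented, in law, as a function of the past and of an independent uniform variable $\upsilon_j$. This changes neither the solution nor the cost. We may thus assume that $\FF$ is generated by $W$, the marked chain and the $\upsilon_j$, revealed at the times $t_j$. In this filtration,
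\[
L(t)=\sum_{t_j\le t}N_j+\int_0^t\Theta\,d\tilde{\mathfrak p},\qquad\E[N_j\mid\sF_{t_j-}]=0,
\]
where $\tilde{\mathfrak p}$ is the compensated measure of the marked chain.

\smallskip\noindent\emph{Step 2. Extracting the draws from $W$ and $\alpha$.}
Work on the space of $(W,\alpha)$ alone, and divide $[0,T]$ into dyadic cells of small length $\delta$. Call the cells $(t_j-\delta,t_j]$ exceptional. On such a cell put $dW'=\operatorname{sgn}(W-W(t_j-\delta))\,dW$, and elsewhere put $dW'=dW$. The signs of the excursions of $W-W(t_j-\delta)$ in the cell are independent of $W'$. They provide a uniform variable $\upsilon'_j$.

In a cell that contains a switch, the vector of switching times has a nonatomic law, given the sequence of regimes visited. A Borel map therefore turns it into a vector with the same law together with independent uniform marks. This defines a marked chain $(\alpha',\kappa')$, with $\alpha'=\alpha$ at the endpoints of all cells and on the cells without a switch.

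The family $(W',\alpha',\kappa',\upsilon')$ has the law of the inputs of Step 1. Denote by primes the copy of the system that it drives. Its control $v'$ is adapted to $(W,\alpha)$, and so defines a strong system with state $X^\delta$. Both $X^\delta$ and $X'$ are It\^o processes for $(\sF^W_t\vee\sF^\alpha_T)_t$, and their mean-field terms are their conditional laws given $\sF^\alpha_T$. Their drivers differ on a set of times of expected measure $O(\delta)$. Gronwall's lemma gives $\E\sup_t|X^\delta-X'|^2\le C\delta$.

Apply \eqref{stab} in the strong system, with $\xi=Y'(T)$ and with $F$ equal to the driver process of the copy. It remains to show that
\[
\int_0^T\big(|\tilde Y-Y'|+|\tilde Z-Z'|\big)\,dt\longrightarrow0\quad\text{in }L^2\text{ as }\delta\to0 .
\]
The two differences depend linearly on $(Y(0),F,Z,N,\Theta)$, with $L^2$ bounds that are uniform in $\delta$. It is therefore enough to treat dyadic step processes $F,Z,\Theta$.

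At the endpoints of the cells, $\tilde Y=Y'$, and the two associated martingales agree. This bounds the first difference by $C\sqrt\delta$. Over a cell that is not exceptional, the martingale increment is $Z'\Delta W$ plus a function of the past and of the chain in that cell. Hence $\tilde Z=Z'$ there. By the Cauchy--Schwarz inequality, the $M$ exceptional cells contribute at most $C\sqrt{M\delta}$. So the costs of the strong systems converge to $J$.\hfill$\square$

\end{document}
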